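# Robust and Partial Semi-Discrete Optimal Transport in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing $(1+\varepsilon)$-approximation algorithms for semi-discrete optimal transport (OT) from an arbitrary distribution in $\mathbb R^d$ take time exponential in $d$. We remove this dependence for complete, $\lambda$-robust and $\alpha$-partial transport under the cost $\|a-b\|^p$, for every constant $p\ge1$. Let $n$ be the size of the discrete support; the following bounds omit logarithmic factors. First, given an oracle for the mass of a box, we approximate complete and robust OT in $n^{2+o(1)}\mathrm{poly}(d,1/\varepsilon)$ time, using $n\,\mathrm{poly}(d,1/\varepsilon)$ queries. Second, given an oracle that also handles balls, we obtain the same running time for partial OT, with no loss in the transported mass. A single distribution with $n\,\mathrm{poly}(d,1/\varepsilon)$ atoms preserves the partial transport cost for all $\alpha$ at once. Third, for $p>1$, the quadratic dependence on $n$ in the first result is optimal under the Strong Exponential Time Hypothesis. Finally, with a box oracle alone, partial OT is NP-hard to approximate within any constant factor. The robust and partial problems are therefore not equivalent under approximation.

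## 1 Introduction

Let $\mu$ be a probability distribution on $\mathbb R^d$, let $\nu$ be a distribution on a set $B$ of $n$ *sites*, and let moving a unit of mass from $a$ to $b$ cost $\|a-b\|^p$. The *semi-discrete optimal transport* problem asks for the cheapest way to move $\mu$ onto $\nu$. Two variants limit the influence of outliers. In *$\alpha$-optimal partial transport* ($\alpha$-OPT), only a mass of $\alpha$ is moved. In *$\lambda$-robust optimal transport* ($\lambda$-ROT), any mass may be discarded at a price of $\lambda$ per unit.

Agarwal, Raghvendra, Shirzadian and Yao [1] described the optimal plans of both variants by restricted Laguerre diagrams. With oracle access to $\mu$, they computed a $(1+\varepsilon)$-approximate $\lambda$-ROT plan in $n^{1+o(1)}\varepsilon^{-O(d)}$ time, and they asked whether the dependence on $d$ and $1/\varepsilon$ can be made polynomial. They also reduced approximate $\alpha$-OPT to approximate $\lambda$-ROT, losing either an additive term or part of the mass. We answer their question and show that some loss in such a reduction is unavoidable.

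Replacing $\mu$ by independent samples does not suffice. Suppose $\nu$ is uniform on two sites at distance one, and $\mu$ places masses $\frac12\pm\delta$ extremely close to them. The cost is about $\delta$, and estimating it within a constant factor takes $\Omega(1/\delta^2)$ samples. Some masses must therefore be known exactly. However, a grid fine enough to determine all distances within $1+\varepsilon$ has exponentially many cells.

**Related Work.** Relative approximations for semi-discrete OT were given in [1, 2], with running times exponential in $d$. Stochastic methods [12, 21] avoid this dependence, but their error is additive and their running time is polynomial in its inverse. Exact computation is #P-hard [21]. For discrete inputs and $p=1$, subquadratic algorithms are known for every fixed $\varepsilon$ [3, 6], and Rohatgi [19] proved conditional lower bounds for finding near-optimal matchings.

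Closest to our technique are coresets for capacitated clustering [8, 18], which compress an explicit finite point set by sampling within rings around centers. In particular, Prabhu *et al.* [18] prove concentration of the dual objective after subtracting a constant on each ring. We use the same idea in Section 3. The rings are parts of Voronoi cells, whose exact masses our oracles do not provide. Moreover, an error proportional to the complete transport cost can be exponentially larger than the partial transport cost.

We adapt several other known ideas. The hierarchy in Section 4 is modeled on strength-based sparsification of graph and hypergraph cuts [5, 9], and we compute it by repeated sampling, in the spirit of [10]. We sample from unions of sets as in Karp, Luby and Madras [14]. We obtain exact marginals by inserting the point to be transported into a fresh sample, as in replica–surrogate matching [13] and averaged minibatch plans [11], together with Midzuno's unbiased ratio estimator [16].

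**Our Results.** We allow a relative error $\varepsilon$ and an additive error $\eta$, and we pay only polylogarithmically for $\eta$. For inputs scaled to the unit cube, let $L=\lceil\log_2(nd/(\varepsilon\eta))\rceil$. The notation $O^*(\cdot)$ hides factors polynomial in $d$, $1/\varepsilon$ and $L$, with exponents depending only on $p$.

First, we reduce semi-discrete $\lambda$-ROT, in $O^*(n)$ time, to a discrete instance with $O^*(n)$ points. The reduction needs only masses of axis-parallel boxes and assumes nothing about the regularity of $\mu$. It gives an $O^*(n^{2+o(1)})$ time algorithm for robust and complete OT (Theorem 3.1).

Second, using an oracle for intersections of boxes with balls, we construct a distribution with $O^*(n)$ atoms that preserves the $\alpha$-OPT cost for every $\alpha$ and every $\nu$ on $B$ simultaneously (Theorem 4.4). This is our main technical result. The region covered by a restricted Laguerre diagram is a union of balls, and we make the sampling error proportional to the cost incurred on that region, however small it is.

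Third, for every $p>1$, no algorithm with a box oracle estimates the OT cost in $O^*(n^{2-\delta})$ time unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem 5.2). In this model, polynomial dependence on $d$ and $1/\varepsilon$ thus costs a factor of $n^{1\pm o(1)}$ over near-linear time.

Finally, we give explicit densities with polynomial-time box oracles for which $\alpha$-OPT is NP-hard to approximate within any constant, even for $n=1$ and $\alpha=1/2$ (Theorem 5.3). On the same inputs, $\lambda$-ROT has a fully polynomial randomized approximation scheme.

Our algorithms estimate the optimal cost and also give a plan that meets the mass constraints exactly. The plan is represented by a randomized procedure that outputs the destination of a given point, within the same time bound.

## 2 Discretizing Partial and Robust Optimal Transport

**Partial and robust OT.** Fix $p\ge1$; all constants may depend on $p$. Let $\mu$ be any Borel probability measure on $\Omega=[0,1)^d$, and let $B\subset\Omega$. Write $c(a,b)=\|a-b\|^p$, which is at most $\Lambda:=d^{p/2}$. A *plan* is a measure $\tau$ on $\Omega\times B$ whose marginals are at most $\mu$ and $\nu$. Denote its total mass by $|\tau|$, and set

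$$\mathrm{OPT}_\alpha(\mu,\nu)=\min_{|\tau|=\alpha}\int c\,d\tau,\qquad \mathrm{ROT}_\lambda(\mu,\nu)=\min_\tau\Big(\int c\,d\tau+\lambda(1-|\tau|)\Big).$$

For $\lambda\ge\Lambda$, the robust cost equals the complete cost $\mathrm{OPT}_1$, so we assume $0<\lambda\le\Lambda$. We write $\mathrm{cost}(\mu)$ for either quantity when the other arguments are fixed.

Let $\varepsilon,\eta\in(0,1/10]$ and $\gamma=1-\varepsilon$. A number is an *$(\varepsilon,\eta)$-estimate* if it is within $\varepsilon\,\mathrm{cost}(\mu)+\eta$ of $\mathrm{cost}(\mu)$. A feasible plan is *$(\varepsilon,\eta)$-approximate* if its cost is such an estimate. Our proofs give errors $(O(\varepsilon),O(\eta))$, which suffices after rescaling. *With high probability* means with probability at least $1-2^{-CL}$, for a constant $C$ of our choice.

The additive term is usually easy to remove. If $\mu$ has density at most $D$, then a mass of at most $\alpha/2$ lies within distance $\alpha/(4nD)$ of $B$. This bounds both costs from below. We then obtain a purely relative error, with $L$ logarithmic in $n$, $d$, $D$, $1/\varepsilon$, and $1/\alpha$ or $1/\lambda$.

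**Oracles.** A *box oracle* returns the mass of an axis-parallel box, or a sample from $\mu$ conditioned on it. We count oracle calls and arithmetic operations as unit-time steps. The algorithm of Section 3 needs only the mass queries. Indeed, snapping $\mu$ to a grid of side $2^{-O(L)}$ changes all costs by at most $\eta$, and the snapped measure can be sampled within a box by $O(dL)$ bisections.

A *ball oracle* associates with every site $b$ and every $z>0$ a set $V(b,z)$ such that

$$\{a:c(a,b)\le z\}\subseteq V(b,z)\subseteq\{a:c(a,b)\le z/\gamma\}.$$

It tests membership in $V(b,z)$, and it returns the mass of, or a sample from, the intersection of $V(b,z)$ with a box. Exact balls are one valid choice.

**Weights and duality.** For weights $y\in[0,\Lambda]^B$ and $0<s\le1$, define

$$\psi_y^s(a)=\max\Big\{0,\ \max_{b\in B}\big(y_b-s\,c(a,b)\big)\Big\},\qquad \psi_y=\psi_y^1 .$$

The regions where individual sites attain the maximum in $\psi_y$ are the restricted Laguerre cells of [1]. Linear programming duality gives

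$$\begin{aligned}\mathrm{ROT}_\lambda&=\max_{y\in[0,\lambda]^B}\Big(\nu\cdot y-\int\psi_y\,d\mu\Big),\\ \mathrm{OPT}_\alpha&=\max_{y\in[0,\Lambda]^B}\Big(\nu\cdot y-(1-\alpha)\max_b y_b-\int\psi_y\,d\mu\Big);\end{aligned}\tag{1}$$

see [1, Appendix C]. The second formula restates $\mathrm{OPT}_\alpha=\max_{\lambda\ge0}(\mathrm{ROT}_\lambda-(1-\alpha)\lambda)$, where $\lambda\le\Lambda$ suffices. Both formulas extend from finitely supported measures to all $\mu$ by continuity.

Let $Y$ be the set of vectors in $[0,\Lambda]^B$ whose entries are multiples of $\eta$. Then $|Y|=2^{O(nL)}$.

**Lemma 2.1.** *Let $\mu_1,\mu_2$ be probability measures such that $\int\psi_y\,d\mu_1\le\int\psi_y^s\,d\mu_2+e$ for all $y\in Y$. Then $\mathrm{cost}(\mu_1)\ge s\cdot\mathrm{cost}(\mu_2)-e-\eta$. For $\lambda$-ROT, the hypothesis is needed only for $y\in Y\cap[0,\lambda]^B$.*

*Proof.* Multiplying $c$ by $s$ leaves the optimum for $\mu_2$ at least $s\cdot\mathrm{cost}(\mu_2)$. Take optimal weights for this scaled problem and round them down to $Y$, which lowers the objective by at most $\eta$. Now use these weights in (1) for $\mu_1$. ∎

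**A coarse partition.** We keep exact masses on a partition whose cells may be larger than their distance to $B$ by a factor of $d^{3/2}$. This slack makes the number of cells polynomial in $d$. Proofs not given in the main text appear in the appendices.

**Lemma 2.2.** *In $O^*(n)$ expected time, one can partition a cube containing $\Omega$ into $O(ndL)$ boxes, called cells, such that for every cell $S$, every $a\in S$ and every $b\in B$,*

$$\mathrm{diam}(S)^p\le\max\{d^{3p/2}c(a,b),\ \eta\}.$$

Fix this partition and discard the cells of mass zero. Let $\mu_S$ denote $\mu$ conditioned on $S$. Put $T_S=(p/\varepsilon)^{p-1}\mathrm{diam}(S)^p$, and let $T(a)=T_S$ for $a\in S$. With $H=(p/\varepsilon)^{p-1}d^{3p/2}$, we have

$$T(a)\le H\,(c(a,b)+\eta)\qquad\text{for all }a\text{ and }b.\tag{2}$$

For $p>1$, a distant site can make $\psi_y$ vary greatly within a cell. We absorb this variation by slightly discounting the costs. For $a\in S$, define

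$$\kappa_y(a)=\max\Big\{0,\ \max_b\Big(y_b-\gamma\sup_{a'\in S}c(a',b)\Big)\Big\},\qquad g_y(a)=\max\{0,\ \psi_y(a)-\kappa_y(a)\}.$$

**Lemma 2.3.** *The function $\kappa_y$ is constant on each cell, $0\le g_y\le\min\{T,\psi_y\}$, and $\psi_y\le\kappa_y+g_y\le\psi_y^\gamma$.*

Any measure with the correct cell masses integrates $\kappa_y$ exactly. Only the bounded remainder $g_y$ has to be estimated.

**From samples to plans.** Let $\hat\mu$ be a random finitely supported probability measure, built from independent points $x_S\sim\mu_S$, one per cell, and from further independent randomness. We call $\hat\mu$ a *marked sample* if, for every cell $S$,

- (M1) $\hat\mu(S)=\mu(S)$, and
- (M2) given $\hat\mu$, the mark $x_S$ is distributed as $\hat\mu$ conditioned on $S$.

Let $\hat\tau$ be a plan between $\hat\mu$ and $\nu$, chosen as a function of $\hat\mu$ alone. To *route* a point $a\in S$, generate $\hat\mu$ with $x_S=a$ and with all other randomness fresh. Send $a$ to $b$ with probability $\hat\tau(a,b)/\hat\mu(a)$, and discard it with the remaining probability.

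**Lemma 2.4.** *Routing a point $a\sim\mu$ realizes the plan $\mathbb E\hat\tau$ between $\mu$ and $\nu$.*

We compute $\hat\tau$ by minimum-cost flow. On a graph with $m$ edges and integer data bounded by $U$, this takes $m^{1+o(1)}\log^2U$ deterministic time [7]. We round masses down and costs to $O^*(1)$ bits, solve the rounded instance, and route any missing mass arbitrarily. The resulting plan is feasible and within $\eta$ of the discrete optimum.

Every plan costs at most $\Lambda$. Hence, if $\mathrm{cost}(\hat\mu)$ is an $(\varepsilon,\eta)$-estimate with high probability, then $\mathbb E\hat\tau$ is $(\varepsilon,O(\eta))$-approximate. If every $\hat\tau$ has mass $\alpha$, then so does $\mathbb E\hat\tau$.

## 3 An Algorithm for the Robust Optimal Transport Problem

**Algorithm.** Set $t_S=\min\{T_S,\lambda\}$ and $W=\sum_S\mu(S)t_S$. Let $N=CnLH^2/\varepsilon^2$ for a large constant $C$. In each cell $S$, draw $N_S=\lceil N\mu(S)t_S/W\rceil$ independent points from $\mu_S$, and give each a mass of $\mu(S)/N_S$. Call the result $\hat\mu$, and take the first point in each cell as its mark. By symmetry, $\hat\mu$ is a marked sample.

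**Analysis.** In any plan, a unit of mass at $a$ pays at least $\min\{\lambda,\min_bc(a,b)\}$. By (2), for every $\nu$,

$$W\le H\,(\mathrm{ROT}_\lambda(\mu,\nu)+\eta).\tag{3}$$

Fix $y\in Y\cap[0,\lambda]^B$. Lemma 2.3 gives $0\le g_y\le t_S$ on $S$. Thus $\int g_y\,d\hat\mu$ is a sum of independent variables, and its mean is $\int g_y\,d\mu$. The ranges of these variables have length at most $W/N$ each and $W$ in total. Hoeffding's inequality yields

$$\Pr\Big[\Big|\int g_y\,d\hat\mu-\int g_y\,d\mu\Big|>\frac{\varepsilon W}{H}\Big]\le2e^{-2N\varepsilon^2/H^2}=2e^{-2CnL}.$$

With high probability, this event occurs for no $y$. Then Lemma 2.3 and (M1) give

$$\int\psi_y\,d\hat\mu\le\int(\kappa_y+g_y)\,d\hat\mu\le\int\psi_y^\gamma\,d\mu+\frac{\varepsilon W}{H},$$

and the same holds with $\mu$ and $\hat\mu$ exchanged. Applying Lemma 2.1 in both directions and using (3), we find that $\mathrm{ROT}_\lambda(\hat\mu,\nu)$ is an $(O(\varepsilon),O(\eta))$-estimate. The discrete instance has $O^*(n^2)$ edges. We have proved the following.

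**Theorem 3.1.** *Given $B$, $\lambda$ and a box oracle for $\mu$, one can compute in $O^*(n)$ expected time a distribution $\hat\mu$ with $O(nL\,d^{3p}\varepsilon^{-2p})$ atoms such that, with high probability, $\mathrm{ROT}_\lambda(\hat\mu,\nu)$ is an $(\varepsilon,\eta)$-estimate of $\mathrm{ROT}_\lambda(\mu,\nu)$ for every $\nu$ on $B$.*

*For a given $\nu$, expected time $O^*(n^{2+o(1)})$ suffices to compute an $(\varepsilon,\eta)$-estimate with high probability, or to route a point under an $(\varepsilon,\eta)$-approximate plan. The same holds for complete OT.*

## 4 An Algorithm for the Partial Optimal Transport Problem

### 4.1 A Hierarchy of Balls

Inequality (3) has no analogue for partial transport, because discarded mass is free. An optimal plan may use an exponentially small part of a cell, which uniform samples from that cell will miss. We must sample more densely inside small balls, while accounting for the ways in which many balls can overlap.

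Define the measure $\omega$ by $d\omega=T\,d\mu$. Let $\mathcal F$ be the family of sets $V(b,z)$, indexed by the sites $b$ and the integer powers $z$ of $\gamma$ in $[\eta,\Lambda/\gamma^2]$. Its size is $F=O(nL/\varepsilon)$. Put $w_i=2^{-i}\omega(\Omega)$, and let $I=O(L)$ be the least nonnegative integer with $Fw_I\le\eta$.

The next lemma arranges the balls in levels. Those retained at a level have a light union, so we can afford to sample it densely. Of those already removed, only a few fit inside any light set.

**Lemma 4.1.** *In $O^*(n^{2+o(1)})$ expected time, one can compute families $\mathcal F=\mathcal F_0\supseteq\dots\supseteq\mathcal F_I$ with the following properties. Let $Z_0=\Omega$, and let $Z_i=\bigcup\mathcal F_i$ for $i\ge1$. With high probability, for every $i$,*

- *(H1) $\omega(Z_i)\le4Fw_i$, and*
- *(H2) every $\mathcal G\subseteq\mathcal F\setminus\mathcal F_i$ satisfies $|\mathcal G|\le16\,\omega(\bigcup\mathcal G)/w_i$.*

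*For $Q=O^*(1)$, a Poisson process on $Z_i$ with intensity $(Q/w_i)\,\omega$ can be drawn in $O^*(n^2)$ expected time.*

### 4.2 Our Algorithm

Set $\theta=\varepsilon/(2H)$, $\delta=\theta/(C_1(I+1))$ and $Q=C_2L/\delta^2$, for large constants $C_1$ and $C_2$.

1. *Build the hierarchy* of Lemma 4.1. For $a\in S$, define
$$q(a)=\frac{Q}{\omega(S)}+\sum_{i:\,a\in Z_i}\frac{Q}{w_i},\qquad v(a)=\frac1{q(a)T(a)}.$$
2. *Sample.* Draw a Poisson process with intensity $q\,d\omega$, by superposing one process for each cell and one for each $Z_i$. Add an independent mark $x_S\sim\mu_S$ in every cell. Let $\tilde\mu$ give mass $v(x)$ to each of these points $x$.
3. *Normalize.* Obtain $\hat\mu$ by multiplying $\tilde\mu$ by $\mu(S)/\tilde\mu(S)$ on each cell $S$.

Normalizing an importance sample usually introduces a bias. The marks remove it exactly.

**Lemma 4.2.** *The measure $\hat\mu$ is a marked sample.*

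### 4.3 Analysis

**Correctness.** Fix $y\in Y$. For every site with $y_b>0$, let $V_b=V(b,z)$, where $z$ is the smallest power of $\gamma$ that is at least $y_b/\gamma$. Then

$$\{a:\gamma\,c(a,b)\le y_b\}\subseteq V_b\subseteq\{a:\gamma^3c(a,b)\le y_b\}.\tag{4}$$

Let $U_y$ be the union of these sets, and let $f_y=T\cdot\mathbf 1_{U_y}$. Note that $\int f_y\,d\mu=\omega(U_y)$. Since $\psi_y$ vanishes outside $U_y$, Lemma 2.3 gives $0\le g_y\le f_y$. The key estimate bounds the sampling error by the weight of $U_y$ alone.

**Lemma 4.3.** *With high probability, for every $y\in Y$ and both $\varphi\in\{f_y,g_y\}$,*

$$\Big|\int\varphi\,d\hat\mu-\int\varphi\,d\mu\Big|\le\frac\theta2\,\omega(U_y)+O(\eta).$$

A further discount on the costs pays for this error. Let $a\in U_y$. By (4), the maximum defining $\psi_y^{\gamma^3}(a)$ is attained by some site $b$. Using (2) and $\gamma^3\ge1/2$,

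$$\psi_y^{\gamma^4}(a)\ge\psi_y^{\gamma^3}(a)+\varepsilon\gamma^3c(a,b)\ge\psi_y^\gamma(a)+\theta\,T(a)-\eta.$$

Together with Lemma 2.3, this shows that at every point,

$$\psi_y\le\kappa_y+g_y\qquad\text{and}\qquad\kappa_y+g_y+\theta f_y\le\psi_y^{\gamma^4}+\eta.\tag{5}$$

Lemma 4.3 for $f_y$ gives $\omega(U_y)\le2\int f_y\,d\hat\mu+O(\eta)$. The same lemma for $g_y$ therefore gives

$$\Big|\int g_y\,d\hat\mu-\int g_y\,d\mu\Big|\le\theta\min\Big\{\int f_y\,d\mu,\ \int f_y\,d\hat\mu\Big\}+O(\eta).$$

Both measures give $\kappa_y$ the same integral. Integrating (5), we obtain for all $y\in Y$

$$\int\psi_y\,d\hat\mu\le\int\psi_y^{\gamma^4}d\mu+O(\eta),\qquad\int\psi_y\,d\mu\le\int\psi_y^{\gamma^4}d\hat\mu+O(\eta).\tag{6}$$

These inequalities do not involve $\nu$, $\alpha$ or $\lambda$. By Lemma 2.1, all partial and robust costs are preserved simultaneously.

**Efficiency.** By (H1), the expected number of atoms is $O(QF(I+1)+QndL)=O^*(n)$. Evaluating $q$ at an atom takes at most $F$ membership tests. Combining these bounds with Lemmas 4.1, 4.2 and 2.4 gives our main theorem.

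**Theorem 4.4.** *Given $B$ and box and ball oracles for $\mu$, one can compute in $O^*(n^{2+o(1)})$ expected time a distribution $\hat\mu$, with $O^*(n)$ atoms in expectation, that has the following property with high probability. For every $\nu$ on $B$, every $\alpha\in[0,1]$ and every $\lambda>0$, the costs $\mathrm{OPT}_\alpha(\hat\mu,\nu)$ and $\mathrm{ROT}_\lambda(\hat\mu,\nu)$ are $(\varepsilon,\eta)$-estimates of the corresponding costs for $\mu$.*

*For given $\nu$ and $\alpha$, the same expected time suffices to compute an $(\varepsilon,\eta)$-estimate with high probability, or to route a point under an $(\varepsilon,\eta)$-approximate plan of mass exactly $\alpha$.*

Both oracles can be implemented for standard models. The following corollary covers histograms, and mixtures of Gaussians with arbitrary covariances, truncated along their principal axes.

**Corollary 4.5.** *Let $\mu$ be a mixture of $m$ distributions on $\Omega$, each a product measure in a given orthonormal basis, with access to the distribution and quantile functions of the factors. Then any partial or robust cost can be $(\varepsilon,\eta)$-estimated, with high probability, in $O^*((mn^2)^{1+o(1)})$ expected time.*

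## 5 Lower Bounds for Approximate Transport

We now show that Theorem 3.1 has the right dependence on $n$, and that Theorem 4.4 needs more than a box oracle. These results concern randomized algorithms in the bit model. We use inputs whose box oracles are cheap to simulate.

A *block* is the uniform distribution on points $\pi(x)$, $x\in\{0,1\}^k$, counted with multiplicity, where each coordinate of $\pi(x)$ is a rational number determined by the parity of a fixed subset of the bits of $x$. A *parity distribution* is an explicitly listed mixture of blocks with rational weights.

**Lemma 5.1.** *For any $\sigma_0>0$, a parity distribution can be turned into a piecewise constant density by moving its mass a distance of at most $\sigma_0$. This density has a box oracle whose running time is polynomial in the description length, the query length and $\log(1/\sigma_0)$.*

Randomized SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $r$ variables has no bounded-error $O(2^{(1-\delta)r})$ time algorithm. Our reduction uses the split-and-list method [22] with parity encodings, as in lower bounds for coding problems [20]. For $p>1$, moving mass along a chain of short steps is almost free. This lets a single close pair determine the entire transport cost.

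**Theorem 5.2.** *Fix $p>1$ and $\delta>0$. Under randomized SETH, no algorithm with a box oracle computes an $(\varepsilon,\eta)$-estimate of the complete OT cost, or of the $\lambda$-ROT cost, in $O^*(n^{2-\delta})$ time. This holds even for piecewise constant densities.*

**Theorem 5.3.** *Fix $p\ge1$. For the densities of Lemma 5.1, it is NP-hard to approximate $\mathrm{OPT}_\alpha(\mu,\nu)$ within any constant factor. This holds even when $n=1$, $\alpha=1/2$ and the optimum is at least $2^{-\mathrm{poly}(d)}$.*

On these densities, Theorem 3.1 estimates robust costs in polynomial time for any sites, masses and $\lambda$, with inverse polynomial $\varepsilon$ and exponentially small $\eta$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time reduction turns such estimates into a constant-factor approximation for partial transport.

## 6 Discussion

We have shown that semi-discrete transport can be approximated in time polynomial in the dimension, and that robust and partial transport require different access to $\mu$. Theorem 5.2 leaves open whether $O^*(n^{2-\delta})$ time is possible for $p=1$. It also does not cover algorithms with unit-cost ball queries, such as the radius oracle of [1]. Finally, our plans achieve exact marginals by solving a discrete problem for each routed point. It would be useful to keep exact marginals while routing a point in $O^*(n)$ time after preprocessing.

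## A Missing Proofs from Section 2

*Proof of Lemma 2.2.* Start with the cube $\xi+[-1,1)^d$, where $\xi$ is uniform in $[0,1)^d$. We bisect boxes recursively, cycling through the coordinates. Call a site *near* a box with longest side $s$ if their $\ell_\infty$ distance is at most $s/d$. Split a box exactly when it has a near site and its diameter exceeds $\eta^{1/p}$. The recursion has depth $O(dL)$.

A leaf with no near site has diameter at most $s\sqrt d$ and is at distance more than $s/d$ from $B$. Every other leaf has diameter at most $\eta^{1/p}$. This proves the stated inequality.

At a fixed depth, the boxes belong to a grid whose sides lie in $\{s,s/2\}$. A site is near only those boxes that meet the cube of side $2s/d$ centered at it. In each coordinate that has been split, the grid is uniformly shifted, so this cube meets at most $1+4/d$ intervals in expectation. In an unsplit coordinate there is only one interval. By independence, a site is near at most $(1+4/d)^d\le e^4$ boxes of this depth in expectation.

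The expected number of near pairs, and hence of leaves, is therefore $O(ndL)$. A site near a box is also near its parent, so the lists of near sites can be passed down the recursion in $O^*(n)$ time. We restart whenever the number of pairs exceeds twice the bound on its expectation. ∎

*Proof of Lemma 2.3.* By definition, $\kappa_y$ is constant on cells, $0\le g_y\le\psi_y$, and $\kappa_y+g_y=\max\{\kappa_y,\psi_y\}$. Both terms of this maximum are at most $\psi_y^\gamma$. It remains to show that $g_y\le T$.

For $u,r\ge0$, convexity gives

$$(u+r)^p\le(1-\varepsilon/p)^{1-p}u^p+(\varepsilon/p)^{1-p}r^p.$$

Since $(1-\varepsilon/p)^{p-1}\ge\gamma$, the triangle inequality yields $\gamma\,c(a',b)\le c(a,b)+T_S$ for all $a,a'\in S$. If $\psi_y(a)=y_b-c(a,b)$, it follows that $\kappa_y(a)\ge\psi_y(a)-T_S$. If $\psi_y(a)=0$, then $g_y(a)=0$. ∎

*Proof of Lemma 2.4.* Conditioned on $a\in S$, the pair $(a,\hat\mu)$ has the same law as $(x_S,\hat\mu)$. For a Borel set $E\subseteq S$, the probability that $a$ lies in $E$ and is sent to $b$ is therefore

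$$\mu(S)\,\mathbb E\Big[\mathbf 1_E(x_S)\frac{\hat\tau(x_S,b)}{\hat\mu(x_S)}\Big]=\mathbb E\sum_{x\in E}\hat\tau(x,b),$$

by (M1) and (M2). So the procedure realizes $\mathbb E\hat\tau$. Its first marginal is at most $\mu$ because $a\sim\mu$. Its second marginal is at most $\nu$ because this holds for every $\hat\tau$. ∎

## B Missing Proofs from Section 4

*Proof of Lemma 4.1.* We first query $\mu(V\cap S)$ for all $V\in\mathcal F$ and all cells $S$. After these $O^*(n^2)$ queries, we can sample from $\omega$ conditioned on any $V$ in $O^*(1)$ time.

**Sampling from a union.** To draw a Poisson process with intensity $\rho\omega$ on $Z_i$, for $i\ge1$, order $\mathcal F_i$ uniformly at random. Draw an independent process with this intensity on each $V\in\mathcal F_i$. For each proposed point, scan the order until the first set containing it, and keep the point only if that set is $V$. The retained points form the required process.

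A location contained in $m$ sets is proposed at $m$ times the target rate, and its scan has expected length at most $(F+1)/(m+1)$. The expected number of tests is thus at most $(F+1)\rho\,\omega(Z_i)$. Under (H1), this is $O(QF^2)$ for $\rho=Q/w_i$. On $Z_0$ we sample directly with the box oracle.

**Construction.** Let $k=CL$ for a large integer constant $C$. Given $\mathcal F_{i-1}$, draw a fresh Poisson process $P$ on $Z_{i-1}$ with intensity $(k/w_i)\,\omega$. Write $X(\mathcal G)$ for the number of its points in $\bigcup\mathcal G$. Choose $\mathcal F_i$ to maximize

$$k|\mathcal G|-X(\mathcal G)\qquad\text{over }\mathcal G\subseteq\mathcal F_{i-1}.$$

This is a minimum cut problem. Join a source to each set with capacity $k$, each set to its points with capacity $kF+1$, and each point to a sink with capacity one. By (H1) for $i-1$, the process has at most $8kF$ points in expectation. The cut therefore takes $O^*(n^{2+o(1)})$ expected time [7].

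Comparing $\mathcal F_i$ with the empty family and with $\mathcal F_i\cup\mathcal G$ gives

$$X(\mathcal F_i)\le k|\mathcal F_i|,\qquad X(\mathcal G)\ge k|\mathcal G|\quad\text{for all }\mathcal G\subseteq\mathcal F_{i-1}\setminus\mathcal F_i.\tag{7}$$

**Properties.** By the standard Poisson tail bounds [17], a Poisson variable with mean at least $4x$ is at most $x$ with probability at most $e^{-x}$. One with mean at most $x/8$ is at least $x$ with probability at most $e^{-x}$. Apply these bounds with $x=k|\mathcal G|$ to every nonempty $\mathcal G\subseteq\mathcal F_{i-1}$, noting that $X(\mathcal G)$ has mean $k\,\omega(\bigcup\mathcal G)/w_i$. The total failure probability is at most $\sum_{j\ge1}F^je^{-kj}\le2Fe^{-k}$.

Outside this event, the first part of (7) gives $\omega(Z_i)\le4|\mathcal F_i|w_i$, which implies (H1). The second part gives $|\mathcal G|\le8\,\omega(\bigcup\mathcal G)/w_i$ for all $\mathcal G\subseteq\mathcal F_{i-1}\setminus\mathcal F_i$. For a general $\mathcal G\subseteq\mathcal F\setminus\mathcal F_i$, group its members by the level at which they were removed. Since $\sum_{j\le i}1/w_j\le2/w_i$, we obtain (H2).

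Even when (H1) fails, every process in this proof and in Section 4.2 has mean size $2^{O(L)}$. For large $C$, failures therefore do not affect the expected time and size bounds. ∎

*Proof of Lemma 4.2.* Property (M1) holds by construction. For (M2), condition on the hierarchy and on the points outside a cell $S$. Let $\Pi$ be the Poisson process in $S$, and let $\Pi^+=\Pi\cup\{x_S\}$, both regarded as multisets. The intensity of $\Pi$ is $d\mu/v$. For every nonnegative function $h$, the Mecke equation [15, Theorem 4.1] gives

$$\mathbb E\sum_{x\in\Pi}v(x)h(x,\Pi)=\int_S\mathbb E\,h(x,\Pi\cup\{x\})\,d\mu(x)=\mu(S)\,\mathbb E\,h(x_S,\Pi^+).$$

For nonempty $\Pi$, let $\bar h(\Pi)$ be the average of $h(x,\Pi)$ over $x\in\Pi$, weighted by $v$. Replacing $h$ by $\bar h$ does not change the left side. Hence $\mathbb E\,h(x_S,\Pi^+)=\mathbb E\,\bar h(\Pi^+)$ for all $h$. Given $\Pi^+$, the mark is therefore one of its points, chosen with probability proportional to $v$. This distribution is $\hat\mu$ conditioned on $S$. ∎

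*Proof of Lemma 4.3.* Condition on a hierarchy satisfying (H1) and (H2). We first analyze $\tilde\mu$. The definition of $q$ gives

$$v\le\mu(S)/Q\ \text{ on }S,\qquad Tv\le w_i/Q\ \text{ on }Z_i.\tag{8}$$

Let $\varphi\ge0$ satisfy $\varphi v\le\beta$, and put $X=\int\varphi\,d\tilde\mu$. The Poisson points contribute exactly $\int\varphi\,d\mu$ to $\mathbb EX$. By (8), the marks contribute at most $Q^{-1}\int\varphi\,d\mu\le\delta\int\varphi\,d\mu$.

Bernstein's inequality applies to this sum of Poisson and independent terms, with variance at most $\beta\,\mathbb EX$. It bounds the probability of a deviation $u$ by $2\exp(-u^2/(2\beta\,\mathbb EX+2\beta u/3))$. Taking $u=\delta\,\mathbb EX+t$ gives

$$\Pr\Big[\Big|\int\varphi\,d\tilde\mu-\int\varphi\,d\mu\Big|>3\delta\int\varphi\,d\mu+t\Big]\le2e^{-\delta t/(3\beta)}.\tag{9}$$

**One layer.** Fix $i<I$ and consider the layer $Z_i\setminus Z_{i+1}$. Call a site *relevant* for $y$ if $y_b>0$ and $V_b\notin\mathcal F_{i+1}$.

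Suppose $V_b\in\mathcal F_{i+1}$ and $a$ lies in the layer. Then $a\notin V_b$, so $\gamma\,c(a,b)>y_b$ by (4). The site $b$ therefore affects none of $\psi_y(a)$, $\kappa_y(a)$ and $\mathbf 1_{U_y}(a)$. It follows that the restrictions of $f_y$ and $g_y$ to the layer are determined by the relevant sites and their weights.

With no relevant sites, both restrictions vanish. With $j\ge1$ relevant sites, there are at most $2(n\Lambda/\eta)^j=2^{O(jL)}$ possible restrictions. Apply (9) to each of them, with $\beta=w_i/Q$ and $t=\delta jw_i$. Each failure probability is at most $2e^{-C_2jL/3}$, so we may take a union bound over all $i$, all $j$ and all restrictions.

The sets $V_b$ of the relevant sites lie in $U_y$. Hence (H2) gives

$$jw_i=2jw_{i+1}\le32\,\omega(U_y).$$

Also, $\int\varphi\,d\mu\le\omega(U_y)$ for $\varphi\in\{f_y,g_y\}$. With high probability, the error on every layer is thus at most $35\delta\,\omega(U_y)$, for all $y$ simultaneously.

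**The last level.** By (H1), $\omega(Z_I)\le4\eta$. Apply (9) to $T\mathbf 1_{Z_I}$, with $\beta=w_I/Q$ and $t=w_I\le\eta$. With high probability, $\int_{Z_I}T\,d\tilde\mu=O(\eta)$. Since $g_y\le f_y\le T$, the set $Z_I$ contributes $O(\eta)$ to every error.

**Normalization.** Apply (9) to each $\mathbf 1_S$, with $\beta=\mu(S)/Q$ and $t=\delta\mu(S)$. With high probability, $\tilde\mu(S)=(1\pm4\delta)\mu(S)$ for all cells. Passing from $\tilde\mu$ to $\hat\mu$ then multiplies every nonnegative integral by $1\pm O(\delta)$.

The total error is $O((I+1)\delta)\,\omega(U_y)+O(\eta)$. Taking $C_1$ large enough proves the lemma. ∎

*Proof of Corollary 4.5.* Shrink the instance by a factor of $O(\sqrt d)$, so that it lies in a unit cube in every orthonormal basis, and rescale $\eta$ and $\lambda$ accordingly. Consider one component in its own basis. Its box oracle is immediate. For the ball oracle, put $\sigma=\varepsilon z^{2/p}/(pd)$ and define

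$$V(b,z)=\Big\{a:\sum_i\big\lfloor(a_i-b_i)^2/\sigma\big\rfloor\le pd/\varepsilon\Big\}.$$

This set contains $\{a:c(a,b)\le z\}$, and its points satisfy $c(a,b)\le z(1+\varepsilon/p)^{p/2}\le z/\gamma$.

Conditioned on a box, the summands are independent nonnegative integer variables. Convolving their distributions up to $pd/\varepsilon$ gives the mass of the intersection. Sampling the summands backwards through the convolution table, and then sampling each coordinate, gives a point of the intersection. Both operations take $\mathrm{poly}(d/\varepsilon)$ time.

Run the algorithm of Section 4.2 on each component, increasing $L$ by $\lceil\log_2 m\rceil$ for the union bound. The inequalities (6) are linear in the measures, so they hold for the mixture of the outputs. The resulting flow instance has $O^*(mn^2\,\mathrm{polylog}\,m)$ edges. ∎

## C Missing Proofs from Section 5

*Proof of Lemma 5.1.* Let all coordinates be multiples of $1/J$. Number the points $\pi_0,\dots,\pi_{N-1}$ block by block, in binary order of $x$ within each block. Choose $\sigma$ so that $N\sigma<\min\{1/J,\ \sigma_0/\sqrt d\}$. Spread the mass of $\pi_i$ uniformly over the cube

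$$\pi_i+[i\sigma,(i+1)\sigma)^d .$$

To a facet of the query box at coordinate value $t$, assign the *critical index* $\lfloor(t\bmod 1/J)/\sigma\rfloor$. For any other index $i$, the $i$th cube lies on one side of the facet's hyperplane. That side depends only on the corresponding coordinate of $\pi_i$ and on whether $i$ is above or below the critical index.

Handle the at most $2d$ critical cubes individually. Divide the remaining indices into polynomially many ranges, each consisting of the strings of one block with a given prefix. Within a range, every coordinate of the box permits both values of its parity, one value, or neither. The cubes inside the box thus correspond to the solutions of a linear system over $\mathbb F_2$. Gaussian elimination counts and samples these solutions. ∎

*Proof of Theorem 5.2.* Take a $k$-CNF formula on an even number $r$ of variables. Repeat literals so that every clause has exactly $k$ of them. Split an assignment into two halves $x,x'$.

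Encode a false literal by $1$ and a true literal by $-1$. A clause with literals $\ell_1,\dots,\ell_k$ has violation indicator $2^{-k}\prod_i(1+\ell_i)$. Expanding these products gives $m=\mathrm{poly}(r)$ terms, each a signed parity of $x$ times a signed parity of $x'$. We obtain vectors $u(x),u'(x')\in\{\pm1\}^m$, whose coordinates are signed parities, such that

$$\langle u(x),u'(x')\rangle=-2^k\cdot\#\{\text{clauses violated by }(x,x')\}.$$

For an integer $J$ chosen below, let $X$ be the multiset of all points

$$\big(\rho\,u(x),\,-(2-\rho)m\big)\qquad\text{and}\qquad\big(\rho\,u'(x'),\,(2-\rho)m\big),\qquad\rho\in\{0,1/J,\dots,1\}.$$

We call these the lower and upper points, respectively. Let $s=(0,-2m)$ and $t=(0,2m)$. Let $\mu$ be uniform on $X$ with one extra copy of $s$, and let $\nu$ be uniform on $X$ with one extra copy of $t$. Every copy has mass $\zeta=1/(|X|+1)$. Put $D^2=4m^2+2m$.

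Suppose the formula is unsatisfiable. Consider a lower and an upper point with parameters $\rho$ and $\rho'$, and let $e=2-\rho-\rho'\ge0$. Since $\rho^2+\rho'^2\ge2-2e$ and $\rho\rho'\ge1-e$, their squared distance is at least

$$(2+e)^2m^2+(2-2e)m+2(1-e)\ge D^2+2.$$

Every complete plan moves a mass of at least $\zeta$ from lower to upper points. Its cost is at least $\zeta(D^2+2)^{p/2}\ge\zeta D^p(1+1/(2D^2))$.

Suppose instead that $(x,x')$ satisfies the formula. Follow the lower points of $x$ from $s$ to $\rho=1$, cross to the upper point of $x'$ with $\rho=1$, and follow the upper points of $x'$ to $t$. Shift a mass of $\zeta$ along each step of this path, and leave all other mass in place. The crossing has length $D$, and each of the other $2J$ steps has length at most $2m/J$. The cost is at most

$$\zeta\big(D^p+2J(2m/J)^p\big).$$

Since $p>1$, some $J=\mathrm{poly}(m)$ makes this at most $\zeta D^p(1+1/(4D^2))$.

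The measure $\mu$ is a parity distribution with $O(J)$ blocks. Apply Lemma 5.1 with $\sigma_0=\zeta/\mathrm{poly}(m)$, small enough to preserve half the gap, and scale the instance into the unit cube. An estimate with $\varepsilon=1/\mathrm{poly}(m)$ and $\eta=\zeta/\mathrm{poly}(m)$ now decides satisfiability.

Here $n\le2^{r/2}\mathrm{poly}(r)$, while $d$, $1/\varepsilon$ and $L$ are polynomial in $r$. Queries of $O^*(1)$ bits are answered in $\mathrm{poly}(r)$ time. An $O^*(n^{2-\delta})$ time algorithm would therefore solve $k$-SAT in $2^{(1-\delta/2)r}\mathrm{poly}(r)$ time for every $k$, contradicting SETH. Taking $\lambda=\Lambda$ gives the claim for robust transport. ∎

*Proof of Theorem 5.3.* Given a generator matrix of a binary linear code and a target $b\in\{0,1\}^d$, it is NP-hard to approximate the Hamming distance $h$ from $b$ to the code within any constant factor [4]. We may assume that $h\ge1$ and that the code has dimension $k\ge2$.

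Choose $\beta\in(0,1/2)$ so that $\beta+(1-\beta)2^{-k}=1/2$. Let $\mu$ put mass $\beta$ at $b$ and spread the rest uniformly over the code. This is a parity distribution with two blocks. Let $\nu$ be the unit mass at $b$.

An optimal plan of mass $1/2$ takes the mass at $b$ and the mass of one nearest codeword. Therefore

$$\mathrm{OPT}_{1/2}(\mu,\nu)=(1-\beta)\,2^{-k}\,h^{p/2}.$$

Apply Lemma 5.1 with $\sigma_0=2^{-k}/\mathrm{poly}(d)$, small enough to change this cost by a factor of at most two, and scale into the unit cube. The optimum is at least $2^{-\mathrm{poly}(d)}$, and a constant-factor approximation of it gives a constant-factor approximation of $h$. ∎
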